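\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Improved Lower Bounds on the Size of Binary Codes with Minimum Distance
$n/2-\rho\sqrt{n}$ for $(\log n)^{1/2}\ll\rho\ll(\log n)^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,d)$ be the largest number of binary words of length $n$ at pairwise Hamming distance at least $d$, and let $d=\lceil n/2-\rho\sqrt n\,\rceil$. When $\rho$ is polylogarithmic in $n$, the cyclic codes of Pang, Mahdavifar and Pradhan have dimension of order $\log\rho\cdot\log n$. To our knowledge, the best lower bounds on $\log A(n,d)$ so far have order $\rho\log n$, from algebraic constructions, and $\rho^2$, from the Gilbert--Varshamov bound. We prove that for every $n\ge 2^{56}$ and every $\rho$ with $20\sqrt{\log n}\le\rho\le n^{3/16}$, there is a binary linear code of length $n$, minimum distance at least $d$, and dimension at least
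\[
\tfrac1{400}\min\bigl\{\rho^2\sqrt{\log n},\ \rho^{4/3}\log n\bigr\}.
\]
This exceeds both earlier dimensions by an unbounded factor when $(\log n)^{1/2}\ll\rho\ll(\log n)^{3/2}$. At $\rho=\log n$, the dimension rises from order $(\log n)^2$ to order $(\log n)^{7/3}$. The construction is randomized. It concatenates a generalized Reed--Solomon code with the Kronecker sum of a Hadamard code and a short two-weight code. We obtain no improvement on the best known bounds for fixed $\rho$ or for fixed relative distance.
\end{abstract}

\section{Introduction}\label{sec:intro}
A binary code of length $n$ is a subset of $\F_2^n$, and it is linear if it is a subspace. Its minimum distance is the least number of positions in which two distinct codewords differ. We write $A(n,d)$ for the largest size of a code of length $n$ with minimum distance at least $d$. All logarithms are to base $2$, and the dimension of a code is the logarithm of its size.

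The standard lower bound is that of Gilbert and Varshamov (GV) \cite{gilbert,varshamov},
\begin{equation}\label{eq:GV}
A(n,d)\ \ge\ 2^n\Big/\sum_{i=0}^{d-1}\binom ni .
\end{equation}
At fixed relative distance, Jiang and Vardy \cite{jv} improved it by a factor of order $n$, and the same gain was recently obtained with linear codes \cite{yz,saglam}. These improvements leave the leading term of the dimension unchanged. The standard upper bounds come from Delsarte's linear program \cite{mrrw,lev}; see \cite{barg26} for an account of recent progress at fixed relative distance.

\subsection{Motivation}
This paper concerns distances just below half the length. Throughout, we put
\[
d=\lceil n/2-\rho\sqrt n\,\rceil,\qquad j=n-2d .
\]
Two kinds of codes compete here. Algebraic codes reach dimension of order $\rho\log n$, and random codes reach dimension of order $\rho^2$. Linear programming gives the upper bound $O(\rho^2\log n)$. The algebraic codes are therefore far better than random ones when $\rho$ is small, but their advantage disappears once $\rho$ has order $\log n$.

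One may ask whether the better of these two kinds is always optimal up to a constant factor in the dimension, that is, whether
\begin{equation}\label{eq:guess}
\log A(n,d)=O(\rho\log n+\rho^2)\qquad\text{for all }\rho\ge1 .
\end{equation}
We show that \eqref{eq:guess} is false, even for linear codes.

\subsection{Related Works}
For $0\le j=o(n^{1/3})$, Balla \cite{balla} proved $A(n,d)\le(2+o(1))n$. For $j=o(\sqrt n)$, McEliece's bound gives $A(n,d)\le(1+o(1))n(j+2)$ \cite[Ch.~17]{ms}. Sidel'nikov \cite{sid} constructed codes with about $n^{4/3}$ words and $j$ about $n^{1/3}$. They meet McEliece's bound and show that Balla's range cannot be enlarged.

Pang, Mahdavifar and Pradhan \cite{pmp} studied the regime $j=\Omega(\sqrt n)$. They constructed cyclic codes of size $n^{c+1/2}$ for $\rho=2^{c-1}$, compared them with the Delsarte--Goethals codes \cite{dg}, and proved polynomial upper bounds for fixed $\rho$. Conlon, Fox, Pham and Zhao \cite{cfpz} improved that lower bound to an exponent linear in $\rho$, by concatenating Reed--Solomon codes with Hadamard codes. They also asked how the behaviour changes as $j$ grows from $\sqrt n$ to $n$. Dimension of the same order $\rho\log n$ is attained by duals of BCH codes \cite[Ch.~9]{ms} and by the powering construction of Alon, Goldreich, H\aa stad and Peralta \cite{aghp}; see also \cite{tk}. Hermitian outer codes \cite{bt} improve on Reed--Solomon outer codes when $\rho$ is a sufficiently large power of $n$, but there the GV bound is stronger still.

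Each ingredient of our construction has appeared before. The Reed--Solomon and Hadamard layers are those of \cite{aghp,cfpz}, which are the closest earlier constructions. Our short code is the two-weight code of an elliptic quadric \cite{ck}, and it has Sidel'nikov's parameters. Randomizing the symbols of a Reed--Solomon code before concatenation goes back to Thommesen \cite{thom}. Random outer codes with a fixed inner code are studied in \cite{bjt,dmw,mk}, with the aim of reaching or approaching the GV bound. What we add is an inner code for which such a random concatenation surpasses both the GV bound and the algebraic bound, in the range stated below.

\subsection{Our Contribution}
\begin{itemize}
\item For all integers $n\ge2^{56}$ and $\sqrt{\log n}\le k\le n^{1/4}$, we construct a linear code with at least $n^{k/2}$ words and
\[
\rho=10\,k^{1/2}\max\{k,\log n\}^{1/4}
\]
(Theorem~\ref{thm:main}). For this size, the algebraic constructions above need $\rho$ of order $k$, and the GV bound needs $\rho$ of order $(k\log n)^{1/2}$. Our construction is randomized and succeeds with probability at least $1-n^{-k/2}$.

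\item It follows that $\log A(n,d)\ge\frac1{400}\min\{\rho^2\sqrt{\log n},\rho^{4/3}\log n\}$ for $n\ge2^{56}$ and $20\sqrt{\log n}\le\rho\le n^{3/16}$ (Corollary~\ref{cor:main}). The gain in dimension over the earlier bounds is unbounded exactly when $(\log n)^{1/2}\ll\rho\ll(\log n)^{3/2}$. It peaks at order $(\log n)^{1/3}$, at $\rho=\log n$.

\item The construction accepts a short linear code as a component. We show that, in the range of the gain, no other component improves the order of the estimate given by our concatenation argument (Proposition~\ref{prop:limit}). This is a statement about the method and is not an upper bound on $A(n,d)$.
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} evaluates the known bounds for growing $\rho$. Section~\ref{sec:lower} gives the construction, proves the new lower bound and compares it with the old ones. Section~\ref{sec:limit} examines the choice of the short code, with one proof deferred to the Appendix. Section~\ref{sec:concl} lists open problems.

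\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $f\ll g$ for $f=o(g)$ as $n\to\infty$. The Hamming weight of a binary word $c$ is $w_H(c)$. If $c$ has length $L$, its \emph{correlation} is
\[
\sigma(c)=\sum_{i=1}^{L}(-1)^{c_i}=L-2w_H(c).
\]
Correlations add when words are juxtaposed. A linear code of length $n$ has minimum distance at least $n/2-\rho\sqrt n$ if and only if $\sigma(c)\le2\rho\sqrt n$ for all its nonzero words. This condition places no restriction on negative correlations, a freedom that we will use.

The results quoted in this section are needed only for comparison and in Section~\ref{sec:limit}. The proof of the new lower bound does not depend on them.

\subsection{Lower Bounds}
\begin{theorem}[Pang, Mahdavifar and Pradhan \cite{pmp}]\label{thm:pmp}
Let $m\ge4$ be even, let $n=2^m-1$, and let $0\le c\le m/2-1$ be an integer. There is a binary cyclic code of length $n$, dimension $(c+1/2)m$ and minimum distance at least $n/2-2^{c-1}\sqrt n$.
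\end{theorem}
In terms of $\rho$, the dimension is $(\log\rho+O(1))\log n$. The same estimate holds for the Delsarte--Goethals codes.

\begin{theorem}[Conlon, Fox, Pham and Zhao {\cite[Theorem 4.3 and its proof]{cfpz}}]\label{thm:cfpz}
Let $n$ be an odd power of $2$ and let $1\le k\le\sqrt{2n}$ be an integer. There is a binary code of length $n$ and size $(2n)^{k/2}$ with minimum distance at least $\frac12\bigl(n-(k-1)\sqrt{n/2}\bigr)$.
\end{theorem}
For $1\ll\rho\ll\sqrt n$, this gives dimension $(\sqrt2+o(1))\rho\log n$. In the same range, the usual estimate for binomial tails shows that the logarithm of the right side of \eqref{eq:GV} is $(2\log e+o(1))\rho^2$. The better of the two thus has order $\rho\log n+\rho^2$.

\subsection{Upper Bounds}
The finite-length linear programming bounds of Levenshtein \cite{lev} and of Barg and Nogin \cite{bn} give $\log A(n,d)=O(\rho^2\log n)$ for $\rho\ge1$. For very small $j$ we will use the following result.

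\begin{theorem}[Balla {\cite[Theorem 1]{balla}}]\label{thm:balla}
Let $L,s$ be positive integers. Among any $2L+s$ unit vectors in $\mathbb R^L$, some two have inner product at least
$\bigl((8s/27+1)^{1/3}-1\bigr)/(2L+s)$.
\end{theorem}

\section{Main Results - Lower Bounds}\label{sec:lower}
Our inner code divides the symbols of the outer alphabet into three classes. The zero symbol has a large correlation, but a nonzero Reed--Solomon word contains few zeros. Nearly all other symbols have correlation exactly $0$. The remaining symbols have the correlations of a short code of length $L$, up to a common scale. We use randomness only to bound the number of symbols of this third class in a codeword.

The gain comes from the short code. Its correlations can be large and negative, but on nonzero words they never exceed about $L^{1/3}$. This is much less than the typical correlation $L^{1/2}$ of a random word, and the saving reduces the cost of the union bound over all codewords.

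\subsection{A Short Code with Small Positive Correlations}
\begin{definition}
Let $L\ge1$, $\ell\ge1$ and $\gamma\ge0$ be integers, and let $b=2^\ell$. An \emph{$(L,b,\gamma)$ base code} is a linear map $\phi:\F_2^\ell\to\F_2^L$ such that $\sigma(\phi(w))\le\gamma$ for every $w\ne0$.
\end{definition}

The next lemma is classical \cite{sid,ck}. We include a proof to keep the construction self-contained.

\begin{lemma}\label{lem:base}
Let $q\ge2$ and $b$ be powers of $2$ with $2\le b\le q^4$. There is an $(L,b,q)$ base code with $L=q^3-q^2+q$. In particular, $\frac34q^3\le L\le q^3$.
\end{lemma}
\begin{proof}
Let $\Tr:\F_q\to\F_2$ be the trace and put $\psi(x)=(-1)^{\Tr(x)}$. On the four-dimensional $\F_q$-space $V=\F_{q^2}\times\F_q\times\F_q$, consider the quadratic form
\[
F(z,x,y)=z^{q+1}+xy .
\]
Its polar form $B(v,v')=F(v+v')+F(v)+F(v')=z(z')^q+z^qz'+xy'+x'y$ is $\F_q$-bilinear and nondegenerate.

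Fix $t\in\F_q^*$. The norm $z\mapsto z^{q+1}$ takes each value in $\F_q^*$ exactly $q+1$ times, so $\sum_z\psi(tz^{q+1})=1-(q+1)=-q$. Also $\sum_{x,y}\psi(txy)=q$. Hence $\sum_{v\in V}\psi(tF(v))=-q^2$. In characteristic $2$ we have $tF(v)+B(v,w)=tF(v+w/t)+F(w)/t$, and therefore
\[
\sum_{v\in V}\psi\bigl(tF(v)+B(v,w)\bigr)=-q^2\,\psi\bigl(F(w)/t\bigr)\qquad(w\in V).
\]

Let $Z=\{v\in V:F(v)=0\}$, and define the $\F_2$-linear map $\phi(w)=(\Tr B(v,w))_{v\in Z}$. We detect the condition $F(v)=0$ by a sum over $t\in\F_q$ and separate the term $t=0$:
\begin{align*}
\sigma(\phi(w))&=\frac1q\sum_{t\in\F_q}\sum_{v\in V}\psi\bigl(tF(v)+B(v,w)\bigr)\\
&=q^3\ind{w=0}-q\sum_{t\ne0}\psi\bigl(F(w)/t\bigr)
=q^3\ind{w=0}-q^2\ind{F(w)=0}+q .
\end{align*}
Taking $w=0$ gives $|Z|=q^3-q^2+q$. For $w\ne0$ the correlation is at most $q$. Now restrict $\phi$ to any $\F_2$-subspace of $V$ with $b$ elements. Finally, $L\le q^3$ is clear, and $L-\frac34q^3=q(q/2-1)^2\ge0$.
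\end{proof}

\subsection{Concatenated Codes with High Minimum Distance}
We now turn a base code into a code of any sufficiently large length.

\begin{proposition}\label{prop:concat}
Suppose that an $(L,b,\gamma)$ base code exists with $2\le L\le b$. Let $n\ge bL$ and $k\ge1$ be integers, and put
\begin{equation}\label{eq:rho0}
\rho_0=k\sqrt{\frac Lb}+2\gamma\sqrt{\frac bL}+\frac{2\gamma k\log n}{\sqrt{bL}} .
\end{equation}
If $\rho_0<\sqrt n/2$, then there is a binary linear code of length $n$, size at least $n^{k/2}$ and minimum distance at least $n/2-\rho_0\sqrt n$. The random code defined in the proof has these parameters with probability at least $1-n^{-k/2}$.
\end{proposition}
\begin{proof}
Let $\phi:\F_2^\ell\to\F_2^L$ be the base code. Let $h$ be the least nonnegative integer with $4^hbL\ge n$. Since $bL\le n$, we have
\begin{equation}\label{eq:h}
n\le4^hbL\le4n .
\end{equation}
Put $m=h+\ell$ and $Q=2^m=2^hb$. By \eqref{eq:h}, $nb/L\le Q^2\le4nb/L$. As $2\le L\le b\le n/L$, this gives $n\le Q^2\le4n^2/L^2\le n^2$, that is,
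\begin{equation}\label{eq:m}
\tfrac12\log n\le m\le\log n .
\end{equation}

\emph{The inner code.} Identify $\F_Q$ with $\F_2^h\times\F_2^\ell$ as a vector space over $\F_2$, and let $H=\{0\}\times\F_2^\ell$, so that $|H|=b$. Define the linear map $\Phi:\F_Q\to\F_2^{2^hL}$ by
\[
\Phi(z,w)_{y,i}=\langle y,z\rangle+\phi(w)_i\qquad(y\in\F_2^h,\ 1\le i\le L).
\]
This is the Kronecker sum of the Hadamard code and $\phi$. Summing over $y$ gives $\sigma(\Phi(z,w))=2^h\ind{z=0}\,\sigma(\phi(w))$. Thus, for $x\in\F_Q$,
\begin{equation}\label{eq:inner}
\sigma(\Phi(x))\le
\begin{cases}
2^hL&\text{if }x=0,\\
2^h\gamma&\text{if }x\in H\setminus\{0\},\\
0&\text{if }x\notin H .
\end{cases}
\end{equation}

\emph{The outer code.} Let $N=\lfloor n/(2^hL)\rfloor$. By \eqref{eq:h}, $N\le2^hb=Q$, so we may fix distinct points $\alpha_1,\dots,\alpha_N\in\F_Q$. Choose $\beta_1,\dots,\beta_N$ independently and uniformly from $\F_Q^*$. For a polynomial $f$ over $\F_Q$ of degree less than $k$, set
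\[
c_f=\bigl(\Phi(\beta_1f(\alpha_1)),\ \dots,\ \Phi(\beta_Nf(\alpha_N)),\ 0,\dots,0\bigr)\in\F_2^n ,
\]
where fewer than $2^hL$ zeros are appended to reach length $n$. The map $f\mapsto c_f$ is $\F_2$-linear, and its domain has $2^{km}$ elements.

Let $f\ne0$, and let $X_f$ be the number of indices $i$ with $\beta_if(\alpha_i)\in H\setminus\{0\}$. The polynomial $f$ has at most $k-1$ roots, and the appended zeros contribute less than $2^hL$ to the correlation. So \eqref{eq:inner} yields
\begin{equation}\label{eq:corr}
\sigma(c_f)\le2^h\,(kL+\gamma X_f).
\end{equation}

\emph{The union bound.} Fix $f\ne0$. An index $i$ with $f(\alpha_i)=0$ is never counted by $X_f$. For the other indices, the elements $\beta_if(\alpha_i)$ are independent and uniform in $\F_Q^*$. Each of them is counted with probability $p=(b-1)/(Q-1)\le b/Q$. Since $N\le Q$,
\begin{equation}\label{eq:mgf}
\E\,2^{X_f}\le(1+p)^N\le e^{b}\le4^b .
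\end{equation}
By Markov's inequality, $\Pr[X_f\ge2b+2km]\le2^{-2km}$. There are fewer than $2^{km}$ nonzero polynomials $f$. Hence, with probability at least $1-2^{-km}$, all of them satisfy $X_f\le2b+2km$.

On this event, \eqref{eq:corr}, \eqref{eq:h} and \eqref{eq:m} give, for every $f\ne0$,
\[
\sigma(c_f)\le2\sqrt{\frac n{bL}}\,\bigl(kL+2\gamma b+2\gamma k\log n\bigr)=2\rho_0\sqrt n .
\]
Thus $w_H(c_f)\ge n/2-\rho_0\sqrt n>0$. In particular, $f\mapsto c_f$ is injective, and its image is a linear code of size $2^{km}$ with the required distance. Finally, $2^{km}\ge n^{k/2}$ by \eqref{eq:m}, which gives the claims on both the size and the probability.
\end{proof}

\subsection{Improved Bounds for $d\ge n/2-\rho\sqrt n$}
It remains to choose $q$ and $b$ in Lemma~\ref{lem:base} so that all three terms of \eqref{eq:rho0} are small.

\begin{theorem}\label{thm:main}
Let $n\ge2^{56}$ and $k$ be integers with $\sqrt{\log n}\le k\le n^{1/4}$. There is a binary linear code of length $n$, size at least $n^{k/2}$ and minimum distance at least
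\[
\frac n2-10\,k^{1/2}\max\{k,\log n\}^{1/4}\sqrt n .
\]
The construction of Proposition~\ref{prop:concat}, with the base code chosen below, produces such a code with probability at least $1-n^{-k/2}$.
\end{theorem}
\begin{proof}
Put $u=\max\{k,\log n\}^{1/2}$. The assumptions give $2\le u\le k$ and $u\le n^{1/8}$. Let $q$ be the power of $2$ with $u\le q<2u$. Then
\[
\log n\le q^2\qquad\text{and}\qquad\tfrac12<k/q\le q .
\]
Let $\kappa$ be the power of $2$ with $k/q\le\kappa<2k/q$. By the second inequality above, $1\le\kappa\le q$. Set $b=\kappa q^3$, so that $b\le q^4$.

Lemma~\ref{lem:base} provides an $(L,b,q)$ base code with $\frac34q^3\le L\le q^3$. It satisfies $2\le L\le b$ and
\[
bL\le q^7\le2^7n^{7/8}\le n ,
\]
where the last step uses $n\ge2^{56}$. With $\gamma=q$, the three terms of \eqref{eq:rho0} satisfy
\begin{align*}
k\sqrt{L/b}&\le k/\sqrt\kappa\le\sqrt{kq},\\
2q\sqrt{b/L}&\le2q\sqrt{4\kappa/3}\le2\sqrt{8/3}\,\sqrt{kq},\\
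\frac{2qk\log n}{\sqrt{bL}}&\le\frac{2q^3k}{q^3\sqrt{3\kappa/4}}\le\frac4{\sqrt3}\,\sqrt{kq}.
\end{align*}
The three constants add up to less than $7$. Hence
\[
\rho_0\le7\sqrt{kq}\le7\sqrt{2ku}\le10\sqrt{ku}.
\]
Since $10\sqrt{ku}\le10\,n^{3/16}<\sqrt n/2$, Proposition~\ref{prop:concat} applies and gives the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
Let $n\ge2^{56}$ and $20\sqrt{\log n}\le\rho\le n^{3/16}$. Then
\begin{equation}\label{eq:main}
\log A\bigl(n,\lceil n/2-\rho\sqrt n\,\rceil\bigr)\ \ge\ \frac1{400}\min\bigl\{\rho^2\sqrt{\log n},\ \rho^{4/3}\log n\bigr\},
\end{equation}
and this lower bound also holds for linear codes.
\end{corollary}
\begin{proof}
Let
\[
k_0=\min\left\{\frac{(\rho/10)^2}{\sqrt{\log n}},\ (\rho/10)^{4/3}\right\},\qquad k=\lfloor k_0\rfloor .
\]
As $\rho/10\ge2\sqrt{\log n}$, both entries of the minimum are at least $2\sqrt{\log n}$. Hence $k\ge k_0/2\ge\sqrt{\log n}$. Also $k\le\rho^{4/3}\le n^{1/4}$, so Theorem~\ref{thm:main} applies. The inequality $k\le k_0$ says that $10k^{1/2}(\log n)^{1/4}\le\rho$ and $10k^{3/4}\le\rho$. The resulting linear code therefore has minimum distance at least $n/2-\rho\sqrt n$. Its dimension is at least $\frac k2\log n\ge\frac{k_0}4\log n$, which is at least the right side of \eqref{eq:main}.
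\end{proof}

\begin{remark}
The multipliers can also be found deterministically, in time polynomial in $n$ and in the size of the code. By \eqref{eq:mgf}, the sum $\sum_{f\ne0}2^{X_f}$ has expectation at most $2^{2b+km}$. Fix $\beta_1,\beta_2,\dots$ in turn without increasing its conditional expectation, which is a sum of explicit products. At the end, $X_f\le2b+km$ for every $f\ne0$. The running time is quasi-polynomial in $n$ when $\rho$ is polylogarithmic.
\end{remark}

\begin{remark}
The proof bounds the weights of nonzero codewords only from below. It does not show that the codes are $\varepsilon$-balanced with $\varepsilon$ of order $\rho/\sqrt n$, and we make no claim about small-bias sets.
\end{remark}

\subsection{Improved Bounds for $d\ge n/2-\rho\sqrt n$ - Comparison}
The ratio of the right side of \eqref{eq:main} to $\rho\log n+\rho^2$ has order
\[
\min\left\{\frac{\rho}{\sqrt{\log n}},\ \rho^{1/3},\ \frac{\log n}{\rho^{2/3}}\right\}.
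\]
It tends to infinity exactly when $(\log n)^{1/2}\ll\rho\ll(\log n)^{3/2}$, and this disproves \eqref{eq:guess}. In that range, the new codes are eventually larger than any fixed power of the sizes guaranteed by \eqref{eq:GV} and by Theorems~\ref{thm:pmp} and~\ref{thm:cfpz}. For $\log n\ll\rho\ll(\log n)^{3/2}$, the GV bound was the strongest of these three.

Table~\ref{tab:compare} displays the bounds for $\rho=(\log n)^\theta$ with $\theta$ fixed. In every row, Theorem~\ref{thm:pmp} gives dimension of order $\log n\cdot\log\log n$. The comparison is asymptotic. We have not optimized the constants, and with those proved here the gain appears only at lengths far beyond practical ones.

\begin{table}[ht]
\centering
\caption{Exponent $a$ in bounds of order $(\log n)^a$ on $\log A(n,d)$, for $\rho=(\log n)^\theta$}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
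Range of $\theta$ & Earlier lower bound & Corollary~\ref{cor:main} & Upper bound \cite{lev,bn}\\\hline
$1/2<\theta\le3/4$ & $1+\theta$ \ (algebraic) & $1/2+2\theta$ & $1+2\theta$\\
$3/4<\theta<1$ & $1+\theta$ \ (algebraic) & $1+4\theta/3$ & $1+2\theta$\\
$\theta=1$ & $2$ \ (algebraic and GV) & $7/3$ & $3$\\
$1<\theta<3/2$ & $2\theta$ \ (GV) & $1+4\theta/3$ & $1+2\theta$
\end{tabular}
\end{table}

\begin{remark}
The set-coloring Ramsey numbers satisfy $R(3;n,d)\ge A(n,d)+1$ \cite{cfhmsv}. Hence \eqref{eq:main} also bounds $\log R(3;n,d)$ from below, under the same assumptions on $n$ and $\rho$.
\end{remark}

\section{Main Results - Choice of the Base Code}\label{sec:limit}
The two terms in \eqref{eq:main} correspond to two restrictions on short codes, due to Balla and to McEliece. The following lemma states them in the form we need. Its proof is in the Appendix.

\begin{lemma}\label{lem:limit}
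If an $(L,b,\gamma)$ base code has $b\ge3L$ and $\gamma^2\le L/4$, then $L\le216\gamma^3$ and $b\le6\gamma L$.
\end{lemma}

\begin{proposition}\label{prop:limit}
For any $(L,b,\gamma)$ base code and any integers $n\ge2$ and $k\ge1$, the number $\rho_0$ in \eqref{eq:rho0} satisfies
\[
k\log n\le\max\Bigl\{2\rho_0\log n,\ \ 4\rho_0^2,\ \ 15\min\bigl\{\rho_0^2\sqrt{\log n},\ \rho_0^{4/3}\log n\bigr\}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Each of the numbers
\[
T_1=k\sqrt{L/b},\qquad T_2=\gamma\sqrt{b/L},\qquad T_3=\frac{\gamma k\log n}{\sqrt{bL}}
\]
is at most $\rho_0$. If $b<3L$, then $k\le\sqrt3\,T_1\le2\rho_0$. If $\gamma^2>L/4$, then
\[
\rho_0^2\ge T_2T_3=\frac{\gamma^2k\log n}{L}\ge\frac{k\log n}4 .
\]
In the remaining case Lemma~\ref{lem:limit} applies, and it gives
\[
\rho_0^4\ge T_1T_2^2T_3=\frac{\gamma^3k^2\log n}{L}\ge\frac{k^2\log n}{216},
\qquad
\rho_0^4\ge T_1^3T_2=\frac{\gamma Lk^3}{b}\ge\frac{k^3}6 .
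\]
Thus $k\le15\rho_0^2/\sqrt{\log n}$ and $k\le2\rho_0^{4/3}$.
\end{proof}

Proposition~\ref{prop:concat} guarantees dimension $\frac k2\log n$. So for $(\log n)^{1/2}\ll\rho\ll(\log n)^{3/2}$, Corollary~\ref{cor:main} is within a constant factor of the best bound that this proposition can give with any base code.

\section{Conclusion}\label{sec:concl}
We have constructed binary linear codes of minimum distance at least $n/2-\rho\sqrt n$ whose dimension exceeds the algebraic and GV values by an unbounded factor, provided that $(\log n)^{1/2}\ll\rho\ll(\log n)^{3/2}$. A gap to the upper bound remains. It is a factor of order $\sqrt{\log n}$ for $20\sqrt{\log n}\le\rho\le(\log n)^{3/4}$, and of order $\rho^{2/3}$ in the rest of the range.

Two questions lie outside that range. For fixed $\rho$, can $\limsup_n\log A(n,d)/\log n$ grow faster than linearly in $\rho$? And can the GV dimension be exceeded by an unbounded factor when $\rho$ is an arbitrary power of $\log n$, or a small power of $n$? By Proposition~\ref{prop:limit}, neither question can be settled just by inserting a different base code into Proposition~\ref{prop:concat}. It would also be of interest to choose the multipliers deterministically in time polynomial in $n$.

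\appendix[Proof of Lemma~\ref{lem:limit}]
Associate with each $w\in\F_2^\ell$ the unit vector $L^{-1/2}\bigl((-1)^{\phi(w)_i}\bigr)_{i=1}^L$. For $w\ne w'$, the inner product of the two vectors is $\sigma(\phi(w+w'))/L\le\gamma/L$. Since $b\ge3L$, Theorem~\ref{thm:balla} with $s=L$ gives
\[
(3\gamma+1)^3\ge8L/27+1 .
\]
Thus the integer $\gamma$ is at least $1$. It follows that $8L/27\le(4\gamma)^3$, which is the first claim.

The second claim is a version of McEliece's bound, and we prove it by the usual cubic polynomial argument. Let $S=\sigma(\phi(w))$ with $w$ uniform in $\F_2^\ell$. Then $S$ is a sum of $L$ characters of $\F_2^\ell$, so $\E S^r$ counts the $r$-tuples of coordinates whose characters have trivial product. In particular,
\[
\E S\ge0,\qquad\E S^2\ge L,\qquad\E S^3\ge0 .
\]
Put $a=L/\gamma$. From $1\le\gamma^2\le L/4$ we get $4\gamma\le a\le L$. The polynomial
\[
P(x)=(x-\gamma)(x+a)^2=x^3+(2a-\gamma)x^2+a(a-2\gamma)x-\gamma a^2
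\]
has nonnegative coefficients apart from its constant term. Hence
\[
\E P(S)\ge(2a-\gamma)L-\gamma a^2=(a-\gamma)L\ge\tfrac34aL .
\]
On the other hand, $P(S)\le0$ whenever $w\ne0$, so $\E P(S)\le P(L)/b\le4L^3/b$. Comparing the two estimates gives $b\le16L^2/(3a)=16\gamma L/3\le6\gamma L$. \hfill$\square$

\end{document}
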